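# How Long Can a Minimal Cluster Description Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CLIQUE algorithm reports a cluster of grid units by a *minimal description*: a cover by maximal axis-parallel boxes from which no box can be dropped. We determine, up to constant factors in every fixed dimension $k\ge2$, how much longer such a description can be than the shortest one. If $s$ boxes suffice, the worst-case length of a minimal description is $\Theta(s\log s)$ for $k=2$ and $\Theta(s^{k-1})$ for $k\ge3$. With $\xi$ intervals per dimension, the worst ratio to the optimum is $\Theta(\log\min(s,\xi))$ and $\Theta(\min(s,\xi)^{k-2})$, respectively. For $k\ge3$ there are clusters on which every run of CLIQUE's covering procedure attains these bounds, whatever starting units and growth orders it chooses.

**Keywords:** subspace clustering, cluster descriptions, rectangle covers, irredundant DNF

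## 1. Introduction

A grid-based clustering algorithm finds a connected set of dense units and must then explain this set to a user. CLIQUE (Agrawal et al., 2005) does so with a DNF expression whose terms are boxes. Finding the shortest expression is NP-hard, so CLIQUE settles for one that is locally optimal in two senses: no box can be enlarged, and no box can be deleted. It grows maximal boxes greedily and then removes redundant ones.

Agrawal et al. state that the removal step can miss the optimum by a factor of $k-1$ in $k$ dimensions, and they analyze it on sparse random grids. A loss of $k-1$ would be a constant in any fixed subspace. We ask what minimality actually guarantees there.

### 1.1. Three questions about minimality

***The definition.*** Minimality is part of the specification of subspace clustering. Does it force a description to be short, regardless of the algorithm that produces it?

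***The algorithm.*** Greedy growth is free to choose its starting units and the order of the dimensions. If bad minimal descriptions exist, can it avoid them through good choices or repeated trials?

***The grid.*** The user selects the resolution $\xi$. How does the loss depend on that choice?

### 1.2. Contributions and layout of the paper

Table 1 gives the answers. Its upper bounds hold for all minimal descriptions. For $k\ge3$, the first two rows are attained on suitable clusters by *every* run of CLIQUE, and the third row by some run. The planar lower bounds concern minimal descriptions in general, and are not claimed for greedy growth.

*Table 1.* Worst cases over all clusters and their minimal descriptions. Here $\mu=\min(s,\xi)$, all parameters are at least 2, and the constants depend on $k$.

| Quantity | Restriction on the cluster | $k=2$ | Fixed $k\ge3$ |
|---|---|---|---|
| Length | optimum at most $s$ | $\Theta(s\log s)$ | $\Theta(s^{k-1})$ |
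| Ratio to optimum | optimum at most $s$, grid size $\xi$ | $\Theta(\log\mu)$ | $\Theta(\mu^{k-2})$ |
| Ratio to optimum | at most $n$ units | $\Theta(\log n)$ | $\Theta(n^{(k-2)/(k-1)})$ |

We also prove a bound with no hidden dependence on the dimension. For all $\xi\ge50$ and $k\ge3$, some cluster makes every run lose a factor of at least $(\xi/25)^{\lfloor k/3\rfloor}$.

Section 2 states the problem and reviews earlier work. Section 3 proves the upper bounds, Section 4 gives the matching constructions, and Section 5 concludes.

## 2. Minimal descriptions

The two conditions in the definition of minimality work together. Maximality limits where the sides of a box can lie. Non-redundancy limits how many boxes can reach a given hyperplane. Our upper bound combines these two facts at all scales.

### 2.1. Problem statement

We identify *units* with the points of the grid $G=\{1,\dots,\xi\}^k$, where $k\ge2$, and translate $G$ when convenient. A *region* is a product $R=R_1\times\dots\times R_k$ of nonempty integer intervals. A *line* in dimension $i$ consists of the units of $G$ that have given values in all other coordinates. We write $x_{-i}$ for $x$ with its $i$th coordinate deleted.

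A *cluster* $C$ is a nonempty set of units connected through common faces. A *cover* of $C$ is a family of regions with union $C$, and $\operatorname{opt}(C)$ is the least size of a cover. A region contained in $C$ is *maximal* if it lies in no larger region contained in $C$. A family is *irredundant* if each member has a *private unit*, which belongs to no other member. A *minimal description* is an irredundant cover by maximal regions.

A *greedy region* is obtained from a *seed* $u\in C$ and an ordering of the dimensions. Starting from $\{u\}$, we take each dimension once, in the given order, and extend the current region as far as $C$ permits on both sides. The result is maximal. CLIQUE adds greedy regions with uncovered seeds until $C$ is covered, and then deletes redundant regions, smallest first. A *run* is an execution with any choice of seeds, orderings and tie-breaks. The ordering may change from seed to seed.

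***The problem.*** Determine how large $|\mathcal R|$ and $|\mathcal R|/\operatorname{opt}(C)$ can be when $\mathcal R$ is a minimal description of $C$.

***Example.*** Agrawal et al. consider a $2\times2\times2$ cube without two opposite corners. Its six units form a cycle, and the maximal regions are the edges of this cycle. Three alternate edges are optimal. Two disjoint paths of two edges each form a minimal description of length four.

***Remarks.*** Any connected set of $n$ units is the set of dense units of some data set: put one point in each of them and choose a positive density threshold below $1/n$. We therefore treat the cluster as the input. Counting maximal regions cannot prove our upper bounds. The complement of $s$ points is a union of $O(s)$ boxes, but can have $\Omega(s^k)$ maximal boxes (see Dumitrescu and Jiang, 2009).

***Related work.*** The closest geometric results concern particular planar algorithms. Franzblau (1989) constructs a cover of size $O(s\log s)$ when the optimum is $s$. We show that all minimal descriptions satisfy this bound and that it is tight for them. Cheng et al. (1988) use irredundant covers by maximal rectangles for image compression, with a guarantee for simply connected images.

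Kumar and Ramesh (2003) widen every maximal vertical strip of a polygon into a maximal rectangle. They prove that the distinct rectangles obtained are within a factor $O(\sqrt{\log v})$ of optimal, where $v$ is the number of vertices. Planar greedy regions are these rectangles and their horizontal counterparts. In the plane, greedy growth thus has a better guarantee than minimality alone provides. We show that this advantage disappears from dimension three on.

For Boolean functions, where $\xi=2$ and $k$ grows, large gaps between irredundant and shortest DNFs are classical (Vasil'ev, 1963; Sasao and Butler, 2001). Those results do not address growth with $s$ or $\xi$ in a fixed dimension, for which we know of no earlier tight bounds.

Our upper bound borrows two ideas from algorithms for the volume of a union of boxes (Overmars and Yap, 1991; Chan, 2013). One is to divide space according to the faces of codimension two. The other is to set aside boxes that look like slabs within a part. Our planar construction uses a standard lattice from the geometry of numbers and digit-shifted Hammersley point sets. Its digit patterns across aspect ratios are in the spirit of Pach and Tardos (2013).

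## 3. Upper bounds

Fix a cluster $C$ and a cover $\mathcal B$ of size $s=\operatorname{opt}(C)$. The proof has three steps:

1. Limiting the sides of the maximal regions inside a window.
2. Counting the regions that reach the boundaries of a partition.
3. Partitioning the grid recursively.

### 3.1. Maximal regions inside a window

If $R_i=[a,b]$, the *$i$-walls* of $R$ are the numbers $a-\frac12$ and $b+\frac12$. A half-integer $\alpha$ *splits* an interval if the interval contains both $\alpha-\frac12$ and $\alpha+\frac12$. A *window* $W$ is any region of $G$, not necessarily contained in $C$. A region $R$ is *strictly inside* $W$ if, for every $i$, both its $i$-walls split $W_i$.

For $i\ne j$, a *ridge of type* $\{i,j\}$ consists of a region of $\mathcal B$, one of its $i$-walls and one of its $j$-walls. There are $4s$ ridges of each type. The ridge is *active* in $W$ if these walls split $W_i$ and $W_j$, respectively. The *load* of $W$ is the largest number of active ridges of any one type.

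**Lemma 1** (Few walls). *If $W$ has load at most $r$, then the maximal regions of $C$ strictly inside $W$ have, altogether, at most $2(k-1)r$ distinct walls in each dimension.*

**Proof:** Fix $i$. The $i$-walls of active ridges divide $W_i$ into at most $(k-1)r+1$ intervals, which we call zones. For $a\in W_i$ let
$$C_a=\{x_{-i}:x\in C\cap W,\ x_i=a\}.$$
Let $X$ be the set of those $a\in W_i$ for which $C_a\ne\prod_{j\ne i}W_j$.

We claim that $C_a=C_{a'}$ whenever $a,a'\in X$ lie in the same zone. Take $x\in C\cap W$ with $x_i=a$, and take $B\in\mathcal B$ containing $x$. Since $a\in X$, there is a $j\ne i$ with $W_j\not\subseteq B_j$. As $B_j$ meets $W_j$, a $j$-wall of $B$ splits $W_j$. An $i$-wall of $B$ between $a$ and $a'$ would therefore belong to an active ridge, and would put them in different zones. Hence $a'\in B_i$ and $x_{-i}\in C_{a'}$. The claim follows by symmetry.

Now let $R$ be maximal and strictly inside $W$, and let $b=\max R_i$. Then $b+1\in X$, since otherwise $R$ could be extended in dimension $i$. Also $R_i$ meets $X$, since otherwise $R$ could be extended within $W$ in any other dimension.

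Let $a=\max(R_i\cap X)$, which is the predecessor of $b+1$ in $X$. The product $\prod_{j\ne i}R_j$ is contained in $C_a$ but, by maximality, not in $C_{b+1}$. So $a$ and $b+1$ lie in different zones. Thus $b+1$ is the least element of $X$ in a zone other than the first. This leaves at most $(k-1)r$ possible upper walls. Lower walls are symmetric. □

### 3.2. Regions on the boundaries of a partition

**Lemma 2** (Few boundary regions). *Let $\mathcal R$ be an irredundant family of regions contained in a window $W$, with at most $\lambda+1$ distinct walls in each dimension. Suppose $W$ is partitioned into windows so that each line meets at most $Q$ parts. Then all but at most $2kQ\lambda^{k-1}$ members of $\mathcal R$ are strictly inside a part.*

**Proof:** Units that are separated by no wall of $\mathcal R$ belong to the same members of $\mathcal R$. We may therefore choose for each $R$ a private unit $p(R)$ whose every coordinate lies immediately above a wall other than the last one. In each dimension, the chosen units then lie on at most $\lambda^{k-1}$ lines.

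Suppose $R$ is not strictly inside the part $W'$ that contains $p(R)$. Then some $R_i$ contains an endpoint of $W'_i$. Label $R$ with $i$, the line through $p(R)$ in dimension $i$, the part $W'$, and this endpoint. There are at most $k\cdot\lambda^{k-1}\cdot Q\cdot2$ labels.

The region $R$ contains the segment of that line from $p(R)$ to the endpoint. If two regions had the same label, one of their segments would contain the other. One region would then contain the private unit of the other, which is impossible. □

### 3.3. Partitioning the grid

The next partition is of the kind introduced by Overmars and Yap (1991).

**Lemma 3.** *Let $W$ have load at most $r$, let $q\ge1$ be an integer, and put $Q=(k-1)q$. Then $W$ can be partitioned into at most $Q^k$ windows of load at most $r/q^2$, so that each line meets at most $Q$ of them.*

**Proof:** Suppose $m\geq1$ half-integers, counted with multiplicity, split an interval. Cut the interval at those of ranks $\lceil hm/q\rceil$ for $1\le h<q$. Each piece is then split by at most $m/q$ of them.

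We proceed in rounds $i=1,\dots,k$. In round $i$, each current window is cut in dimension $i$. For every $j\ne i$ we make the cuts just described for the $i$-walls of its active ridges of type $\{i,j\}$, if there are any. This gives at most $(k-1)(q-1)+1\le Q$ pieces.

Passing to a piece never activates a ridge. The number of active ridges of type $\{i,j\}$ drops by a factor of at least $q$ in round $i$, and again in round $j$. Finally, a line in dimension $i$ is divided only in round $i$. □

**Theorem 1.** *Let $C\subseteq\{1,\dots,\xi\}^k$ be a cluster with $\operatorname{opt}(C)=s$, and let $\mu=\min(s,\xi)$. Every irredundant family $\mathcal R$ of maximal regions of $C$ satisfies*
$$|\mathcal R|\le\begin{cases}s\,(144+32\log_2\mu),&k=2,\\ c_k\,s\,\mu^{k-2},&k\ge3,\end{cases}$$
*where $c_k$ depends only on $k$.*

**Proof:** For real $r\ge0$, let $f(r)$ be the largest number of members of $\mathcal R$ strictly inside a window of load at most $r$. Loads are integers, so Lemma 1 gives $f(r)=0$ for $r<1$. Apply Lemmas 1–3 to the members strictly inside a window. For every $q$, with $Q=(k-1)q$, we obtain
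$$f(r)\le 2kQ\,\bigl(2(k-1)r\bigr)^{k-1}+Q^kf(r/q^2).\tag{1}$$

For $k=2$, take $q=2$. Then $f(r)\le16r+4f(r/4)$, and induction gives
$$f(r)\le16r(1+\log_4r)\qquad(r\ge1).\tag{2}$$

For $k\ge3$, take $q=2(k-1)^k$, so that $Q^k/q^{2(k-1)}=(k-1)^kq^{2-k}\le\frac12$. Write the first term of (1) as $a_kr^{k-1}$. Induction gives
$$f(r)\le2a_kr^{k-1}.\tag{3}$$

We now treat the whole grid, whose load is at most $4s$. Every wall of a maximal region separates some unit of $C$ from an adjacent lattice point outside $C$. It is therefore also a wall of the member of $\mathcal B$ covering that unit. So $\mathcal R$ has at most $\min(2s,\xi+1)$ walls per dimension, and we may take $\lambda=2\mu$ in Lemma 2.

Apply Lemma 3 to $G$, this time with $q=\lceil s/\mu\rceil$. Then $q\le2s/\mu$, $s/q\le\mu$, and
$$|\mathcal R|\le2kQ(2\mu)^{k-1}+Q^kf(4s/q^2).$$

For $k=2$, the first term is at most $16s$. By (2), the second is at most $64s(2+\log_4\mu)$. For $k\ge3$, the first term is $O(s\mu^{k-2})$. By (3), the second is $O(s(s/q)^{k-2})=O(s\mu^{k-2})$. □

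## 4. Lower bounds

### 4.1. A cluster that defeats every run

We surround a solid cube with perforated plates. The plates on one side of the cube act as the clauses of the usual CNF for parity. A line through the cube passes all the plates on one side, while its neighbors pass all those on the opposite side. Once a seed has grown along such a line, it cannot be widened within the cube. The plates also overhang the cube, which prevents large regions from growing in from outside.

***Construction.*** Let $k\ge3$ and $\xi\ge2^{k-1}+4$. Put $M=2^{k-2}$ and $t=\xi-2M-1\ge3$. Define
$$G=[-M,t+M]^k,\qquad K=[1,t]^k,\qquad K'=[2,t-1]^k.$$
The plate positions are $P^-=[1-M,0]$ and $P^+=[t+1,t+M]$. Choose a bijection $c\mapsto\pi_c$ from $P^-\cup P^+$ to $\{0,1\}^{k-1}$ that sends $P^+$ to the vectors of odd sum. For every dimension $i$ and position $c$, define the plate
$$\Pi_{i,c}=\{x\in G:\ x_i=c,\ \ x_{-i}\bmod2\ne\pi_c\}.$$
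Let $U$ be the union of $K$ and all plates, and let $C$ be the component of $U$ containing $K$. Any region contained in $U$ that meets $C$ lies in $C$.

Call a line in dimension $i$ even or odd according to the sum of its $k-1$ fixed coordinates. Two facts follow from the definitions.

**(a)** A unit with one coordinate equal to $-M$ and all others in $[1,t]$ is not in $U$.

**(b)** On an even line through $K$, all units at positions in $P^+$ belong to $U$, and one unit at a position in $P^-$ does not. On an odd line the roles of $P^+$ and $P^-$ are exchanged.

**Lemma 4.** *If a greedy region $R$ of $C$ meets $K'$, then $R\cap K$ lies on a single line.*

**Proof:** Since $R$ is maximal and meets $K$, it is not a single unit. Let $i$ be the first dimension in which its seed actually grew. Let $L$ be the segment obtained in that step and $\ell$ its line. Then $L$ is a maximal segment of $U$ on $\ell$, it has at least two units, and $L_i=R_i$. As $R_i$ meets $[2,t-1]$, it contains two consecutive values $a,a+1\in[1,t]$.

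Suppose that $\ell$ misses $K$. The units of $L$ at positions $a$ and $a+1$ then lie in plates $\Pi_{j,c}$ with $j\ne i$. Membership in such a plate is unchanged when $x_i$ changes by an even amount within $G$. Hence $\ell\subseteq U$, so $L=\ell$ and $-M\in R_i$. Since $R$ meets $K$, this contradicts (a).

Thus $\ell$ meets $K$. Assume it is even, the odd case being symmetric. By (b), $R_i=L_i\supseteq[1,t]\cup P^+$. If the region $R\cap K$ contained a unit off $\ell$, it would contain one on a parallel line at distance one from $\ell$. That line is odd, and $R$ would contain all its units at positions in $P^+$. This contradicts (b). □

**Theorem 2.** *For $k\ge3$ and $\xi\ge2^{k-1}+4$, there is a cluster $C\subseteq\{1,\dots,\xi\}^k$ with $\operatorname{opt}(C)\le k^22^{k-2}\xi$ such that every cover of $C$ by greedy regions has at least $(\xi-2^{k-1}-3)^{k-1}$ members. In particular, this holds for the output of every run.*

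**Proof:** A plate $\Pi_{i,c}$ is the union of the regions $\{x\in G:x_i=c,\ x_j=a\}$, where $j\ne i$ and the parity of $a$ differs from the corresponding entry of $\pi_c$. There are $k2^{k-1}$ plates. So $U$ is a union of at most
$$1+k2^{k-1}(k-1)\frac{\xi+1}{2}\le k^22^{k-2}\xi$$
regions, where we used $\xi\ge k$. Those that meet $C$ form a cover of $C$.

By Lemma 4, a greedy region contains at most $t-2$ of the $(t-2)^k$ units of $K'$. At least $(t-2)^{k-1}$ greedy regions are therefore needed. □

*Remark.* The bound persists if one pools the regions from all seeds and all orderings, and then selects a smallest subcover.

**Corollary 1.** *For all $k\ge3$ and $\xi\ge50$, there is a cluster $C\subseteq\{1,\dots,\xi\}^k$ on which every run outputs at least $(\xi/25)^{\lfloor k/3\rfloor}\operatorname{opt}(C)$ regions.*

**Proof:** Let $h=\lfloor k/3\rfloor$. Take the Cartesian product of $h$ copies of the three-dimensional cluster above, and fix any remaining coordinates. The product is connected, and its optimum is at most $(18\xi)^h$.

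A region lies in the product exactly when each of its factors lies in the corresponding copy. A greedy region is therefore a product of greedy regions. By Lemma 4, it contains at most $(\xi-7)^h$ of the $(\xi-7)^{3h}$ units of $(K')^h$. The ratio is thus at least $\bigl((\xi-7)^2/(18\xi)\bigr)^h$, and $(\xi-7)^2/(18\xi)\ge\xi/25$ for $\xi\ge50$. □

### 4.2. Clusters with few units

Flattening the cube gives a description whose length is proportional to the number of units.

**Theorem 3.** *For fixed $k\ge3$ and every $t\ge2$, there is a cluster with $O(t^{k-1})$ units and optimum $O(t)$ on which some run outputs at least $t^{k-1}$ regions.*

**Proof:** Work in $[-M,M]\times[0,t]^{k-1}$ with $M=2^{k-2}$, and let $K=\{0\}\times[1,t]^{k-1}$. Use only plates $\Pi_{1,c}$, defined as before but with $P^-=[-M,-1]$ and $P^+=[1,M]$. Let $C$ be the component containing $K$ of the union of $K$ and the plates. It has $O(t^{k-1})$ units, and the decomposition of the plates in Theorem 2 gives $\operatorname{opt}(C)=O(t)$.

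Grow each seed in $K$ first in dimension 1. Fact (b) holds for lines in this dimension. As in the last paragraph of the proof of Lemma 4, the resulting region meets $K$ only in its seed.

A seed in a plate $\Pi_{1,c}$ has a coordinate $j\ge2$ whose parity disagrees with $\pi_c$. Grow it first in a dimension $h\notin\{1,j\}$. The whole segment $0\le x_h\le t$ lies in the plate, so the resulting region $R$ has $0\in R_h$. No unit with $x_1=x_h=0$ belongs to $C$, and hence $R$ misses $K$.

Every region in this run contains at most one of the $t^{k-1}$ units of $K$. □

### 4.3. The plane

We work first in $\mathbb R^2$ and pass to a grid at the end. All rectangles are axis-parallel. We remove a lattice from the plane, which leaves every other point in maximal rectangles of many shapes. We then assign shapes to points in such a way that many rectangles of each shape are needed.

Let $\Lambda_0=\{(a+b\sqrt2,\ a-b\sqrt2):a,b\in\mathbb Z\}$, and let $\Lambda$ be a translate of $\sqrt A\,\Lambda_0$, where $A>0$. We use two standard properties.

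**(i)** A closed rectangle of area less than $A$ contains at most one point of $\Lambda$.

**(ii)** An open rectangle of area at least $25A$ contains a point of $\Lambda$.

To check them, take $A=1$. Property (i) holds because $|a^2-2b^2|\ge1$ for integers $(a,b)\ne(0,0)$. For (ii), put $\gamma=1+\sqrt2$. A fundamental parallelogram of $\Lambda_0$ fits in a square of side $\gamma$, so every open square of side 3 meets $\Lambda_0$. The map $(x,y)\mapsto(\gamma x,-y/\gamma)$ preserves $\Lambda_0$ and area, and an integer power of it brings the aspect ratio of any rectangle into $[1/\gamma,\gamma]$. If the area is at least 25, both sides then exceed 3.

By subdividing, (i) also shows that a rectangle of area $V$ contains $O(1+V/A)$ points of $\Lambda$.

Call an open rectangle *blocked* if it avoids $\Lambda$ and has a point of $\Lambda$ in the relative interior of each side. Every product of intervals that properly contains a blocked rectangle meets $\Lambda$.

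**Lemma 5.** *If $w,h>0$ and $wh=5000A$, then every point $u\notin\Lambda$ lies in a blocked rectangle of width at most $w$ and height at most $h$.*

**Proof:** The closed rectangle centered at $u$ with sides $w/100$ and $h/100$ has area $A/2$. By (i), one of its four closed quadrants avoids $\Lambda$. Enlarge this quadrant slightly to an open rectangle avoiding $\Lambda$. Then push the sides outward, one at a time, until each has a lattice point in its relative interior.

By (ii), each push stops and the final area is less than $25A=wh/200$. The height is at least $h/200$, so the width is less than $w$. Likewise the height is less than $h$. □

***Construction.*** Let $m\ge2$, $N=10^m$ and $A=N/50000$. Choose the translate $\Lambda$ to contain no integer point, and let $S=[0,N)^2$. For $1\le i\le m-1$ define
$$\phi_i(x,y)=\left(\lfloor x/10^i\rfloor+\lfloor y/10^{m-i}\rfloor\right)\bmod10.$$
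The *level* of $u\in S\setminus\Lambda$ is the least $i$ with $\phi_i(u)\ge5$, or $m$ if there is none. For each $u$ of level $j$, use Lemma 5 to choose a blocked rectangle $R(u)\ni u$ of width at most $w_j=10^{j-1}$ and height at most $h_j=10^{m-j}$.

Let $\mathcal F$ be the set of chosen rectangles and $D$ their union. Their closures lie in $[-N,2N]^2$, which contains $O(N)$ lattice points. Hence $\mathcal F$ is finite.

**Lemma 6.** *$D$ is a union of $O(N)$ products of intervals. The endpoints of these intervals are $0$, $N$, or coordinates of lattice points in $[-N,2N]^2$.*

**Proof:** Cut $S\setminus\Lambda$ along the vertical lines through the lattice points of $S$. This expresses it as a union of $O(N)$ strips and vertical segments. To obtain $D$, add the members of $\mathcal F$ that are not contained in $S$. Each of them meets the boundary of $S$.

For a level $j$, divide that boundary into $2N/w_j$ horizontal segments of length $w_j$ and $2N/h_j$ vertical segments of length $h_j$. The rectangles chosen at level $j$ that meet a given segment have their closures in a single rectangle of size $3w_j\times3h_j$. This rectangle has area $O(A)$, so it contains $O(1)$ lattice points, and these determine $O(1)$ blocked rectangles. The number of added members is therefore
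$$O\Bigl(\sum_{j=1}^m\bigl(10^{m-j+1}+10^j\bigr)\Bigr)=O(N).\qquad\square$$

**Lemma 7.** *Every subfamily of $\mathcal F$ with union $D$ has at least $mN/40$ members.*

**Proof:** Write an integer point of $S$ in decimal, as $x=\sum_{i<m}x_i10^i$ and $y=\sum_{i<m}y_i10^i$. Then $\phi_i(x,y)=(x_i+y_{m-i})\bmod10$. For $1\le j\le m$, let $Z_j$ consist of the integer points of $S$ with $x_0=y_0=0$ and
$$\phi_i=2\quad(1\le i<j),\qquad\phi_i=7\quad(j\le i\le m-1).$$
In each pair $(x_i,y_{m-i})$, either digit determines the other. The sets $Z_j$ are thus disjoint subsets of $D$, each of size $N/10$. It suffices to show that every $R(u)$ contains at most four points of their union.

Let $u$ have level $j$, and let $z\in R(u)\cap Z_{j'}$. For $i\in\{j-1,j\}$ with $1\le i\le m-1$, the sides of $R(u)$ are at most $10^i$ and $10^{m-i}$. Each floor in $\phi_i$ therefore changes by at most 1 between $u$ and $z$, and $\phi_i$ changes by at most 2 modulo 10.

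If $j'>j$, then $j\le m-1$ and $\phi_j(z)=2$, so $\phi_j(u)\le4$. If $j'<j$, then $j\ge2$ and $\phi_{j-1}(z)=7$, so $\phi_{j-1}(u)\ge5$. Both contradict the definition of the level. Hence $j'=j$.

A point of $Z_j$ is determined by $\lfloor x/w_j\rfloor$ and $\lfloor y/h_j\rfloor$, because these numbers reveal at least one digit of every pair. Each of them takes at most two values on $R(u)$. □

**Theorem 4.** *For every $N=10^m$ with $m\ge2$, there is a planar cluster with $\xi=O(N)$ and optimum $O(N)$ that has a minimal description of length at least $\frac1{40}N\log_{10}N$.*

**Proof:** On each axis, mark $-N,0,N,2N$ and the coordinates of the lattice points in $[-N,2N]^2$. Divide $[-N,2N]$ into the marked points and the open intervals between them, and number these $O(N)$ pieces consecutively. Regard each product of two pieces as a unit. Then $D$ becomes a set $C$ of units, and regions correspond to products of intervals. Lemma 6 gives $\operatorname{opt}(C)=O(N)$. The members of $\mathcal F$ become maximal regions, since they are blocked and $D$ avoids $\Lambda$.

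The set $D$ is connected, because it contains the connected set $S\setminus\Lambda$, which meets every member of $\mathcal F$. These members are open, so their intersection graph is connected. Hence $C$ is a cluster.

Delete redundant members of $\mathcal F$ in any order. What remains is a minimal description, and Lemma 7 bounds its length. □

### 4.4. Matching the bounds

**Theorem 5.** *All the estimates in Table 1 hold.*

**Proof:** Theorem 1 gives the upper bounds in the first two rows. It also gives the planar bound in the third row, since $\operatorname{opt}(C)\le n$. For $k\ge3$, a minimal description satisfies $|\mathcal R|\le c_k\operatorname{opt}(C)^{k-1}$, and its private units give $|\mathcal R|\le n$. Therefore
$$\frac{|\mathcal R|}{\operatorname{opt}(C)}\le c_k^{1/(k-1)}|\mathcal R|^{(k-2)/(k-1)}=O\bigl(n^{(k-2)/(k-1)}\bigr).$$

For the lower bounds we may assume that the relevant parameter is large. When $k\ge3$, apply Theorem 2 with a grid size equal to a small constant multiple of $s$ for the first row, and of $\mu$ for the second. For the third row, apply Theorem 3 with $t$ a small constant multiple of $n^{1/(k-1)}$.

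When $k=2$, apply Theorem 4 with $N$ the largest power of 10 below a small constant multiple of $s$, $\mu$ or $\sqrt n$, respectively. In the last case we use that the cluster has $O(N^2)$ units. □

## 5. Conclusions

Minimality guarantees a description within a logarithmic factor of the shortest one in the plane, and no better in general. In every fixed dimension $k\ge3$ the worst factor is of order $\min(s,\xi)^{k-2}$. Greedy growth cannot avoid this loss through its choice of seeds or orderings, or through better removal of redundant regions.

This bears on a design choice in CLIQUE. Agrawal et al. also considered repeatedly adding the maximal region that covers the most uncovered units, and rejected it as too expensive. That rule has ratio at most $1+\ln n\le1+k\ln\xi$ (Lovász, 1975), against $\Theta(\xi^{k-2})$ for the procedure they adopted when $k\ge3$ is fixed. By Theorem 2, the rule loses this guarantee if it is restricted to greedy regions.

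Our results concern the worst case and do not show how often long descriptions occur on real data. We have also not determined the best dependence of the constants on $k$, which matters when the grid is coarse and the dimension is high.

## References

Agrawal, R., Gehrke, J., Gunopulos, D., and Raghavan, P. 2005. Automatic subspace clustering of high dimensional data. Data Mining and Knowledge Discovery, 11:5–33.

Chan, T.M. 2013. Klee's measure problem made easy. In Proc. of the 54th IEEE Symposium on Foundations of Computer Science, pp. 410–419.

Cheng, Y., Iyengar, S.S., and Kashyap, R.L. 1988. A new method of image compression using irreducible covers of maximal rectangles. IEEE Transactions on Software Engineering, 14(5):651–658.

Dumitrescu, A. and Jiang, M. 2009. On the largest empty axis-parallel box amidst $n$ points. arXiv:0909.3127.

Franzblau, D.S. 1989. Performance guarantees on a sweep-line heuristic for covering rectilinear polygons with rectangles. SIAM Journal on Discrete Mathematics, 2(3):307–321.

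Kumar, V.S.A. and Ramesh, H. 2003. Covering rectilinear polygons with axis-parallel rectangles. SIAM Journal on Computing, 32(6):1509–1541.

Lovász, L. 1975. On the ratio of optimal integral and fractional covers. Discrete Mathematics, 13:383–390.

Overmars, M.H. and Yap, C.-K. 1991. New upper bounds in Klee's measure problem. SIAM Journal on Computing, 20(6):1034–1045.

Pach, J. and Tardos, G. 2013. Tight lower bounds for the size of epsilon-nets. Journal of the American Mathematical Society, 26(3):645–658.

Sasao, T. and Butler, J.T. 2001. Worst and best irredundant sum-of-products expressions. IEEE Transactions on Computers, 50(9):935–948.

Vasil'ev, Yu.L. 1963. On comparing the complexity of irredundant and minimal disjunctive normal forms (in Russian). Problemy Kibernetiki, 10.
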